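# Limits of SPO+ Training under Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning (DFL) often trains a cost predictor on the SPO+ loss, whose gradient depends on the entire cost vector. Semi-bandit feedback reveals only the selected costs. Dhakal et al. impute the others and prove $O(\sqrt T)$ regret for the resulting masked loss. We ask how much of this guarantee any method can achieve for the SPO+ loss of the *true* costs, with linear predictors and bounded i.i.d. data. For every binary feasible set, sublinear minimax SPO+ regret is possible exactly when one action selects all selectable arms. For choosing $k\le n/2$ of $n\ge4$ arms, with $m\le\sqrt{k(n-k)}$ costs revealed per round and $T\ge n^2$, the minimax SPO+ regret is

$$\Theta\!\left(T\min\left\{k,\ \frac{\sqrt{nk}}{\min\{m,\sqrt{m\log T}\}}\right\}\right).$$

Both lower bounds hold with realizable means and noise that is independent across arms, provided its law may depend on the context. For grid shortest paths with correlated noise, no learner beats the trivial order $kT$, even with a constant multiple of $\sqrt{nk}$ revealed edges per round. These lower bounds concern the training loss, not decision regret.

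## 1 Introduction

A buyer orders from $k$ of $n$ suppliers each morning. A model predicts every supplier's cost, and the buyer picks the $k$ that look cheapest. To train the model with SPO+ [2], the buyer needs to know which suppliers would have been cheapest that day. Invoices, however, arrive only from those it used.

Dhakal et al. [1] formalize this problem as online semi-bandit DFL. Their method fills in the missing costs from a posterior and masks the gradient on unobserved arms. Its training guarantee is therefore about a loss built from the learner's own imputations. They show that imputation can reverse a single realized gradient, but their example has no bias in expectation [1, App. B.10]. They leave open whether better imputations can reproduce the true gradient, and which counterfactual costs a reliable gradient requires [1, Sec. 7 and App. E.6].

We study these questions in the worst case, over all learners. The obstacle is that the expected gradient depends on the joint law of the costs within a round. Repeated partial observation reveals only low-order marginals of that law. Our contributions are:

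(1) We determine which binary feasible sets admit sublinear SPO+ regret under semi-bandit feedback (Theorem 1).

(2) For exact-cardinality selection, in the range given in the abstract, we find the minimax SPO+ regret up to absolute constants (Theorem 2). The optimal learner reweights observed ranks and imputes nothing.

(3) In the same range and with correlated noise, we show that every gradient estimator can be biased at the true mean prediction, on arms that masking retains (Corollary 1).

(4) With correlated noise, we show that grid paths need at least order $k$ times as many observations per round as exact-cardinality selection to improve on trivial regret (Theorem 3).

## 2 Related Work and Positioning

Table 1: Guarantees for online DFL differ in the quantity they control.

| | Feedback | Quantity | Result |
|---|---|---|---|
| Gradient descent [2, 3] | Full | True SPO+ loss | $O(\sqrt T)$ regret |
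| Benslimane et al. [6] | Partial | Policy cost or plug-in surrogate | Stationarity |
| Dhakal et al. [1] | Semi-bandit | Imputed, masked SPO+ loss | $O(\sqrt T)$ regret |
| **This work** | Semi-bandit, or any $m$ arms | True SPO+ loss | Minimax bounds |

**DFL with full and partial feedback.** Capitaine et al. [4] treat online DFL with complete cost vectors. Hu et al. [5] and Benslimane et al. [6] handle partial feedback by targeting expected policy cost, which depends only on conditional means. We know of no earlier lower bound on the regret in true SPO+ loss caused by partial feedback.

**Learning with missing coordinates.** A cap on the attributes seen per example can make learning problems indistinguishable [7, 8]. The closest work in method is by Kou, Wang and Meka [9], on margin halfspaces with randomly erased inputs. They pair polynomial gradient estimates with a moment-matching lower bound, as we do. Our learner chooses what to observe, and our bounds track the observation budget and the feasible set. Lemma 7 is an exact version of a sum-hiding device that appears in [9, Remark 5.2].

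**Polynomial approximation.** Our analytic tools adapt known ones, and we prove the versions we need.

- Lemma 5 is Paturi's lower bound for thresholds [10], with an explicit degree range, in the dual form used in [11].
- Lemma 4 uses a classical polynomial diagonalization (see [14]). Its second part is close to a theorem of Bogdanov et al. [12].
- The resolution $\min\{m,\sqrt{m\log T}\}$ also governs the estimation of binomial mixtures [13].

The new parts are the reduction from hidden optimizers to SPO+ regret, the rank-based learner, and the resulting regret bounds.

## 3 Problem Setup and SPO+ Regret

**Loss.** Let $\mathcal W\subseteq\{0,1\}^n$ be a feasible set in which every arm belongs to some action, and let $k=\max_{w\in\mathcal W}\|w\|_0$. We identify actions with their supports. Let $w^\star(c)$ minimize $c^\top w$ over $\mathcal W$, with ties broken lexicographically in favor of lower-indexed arms. The SPO+ loss of a prediction $p$ and its subgradient are

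$$\ell(p,c)=(2p-c)^\top\big(w^\star(c)-w^\star(2p-c)\big),\qquad g(p,c)=2\big(w^\star(c)-w^\star(2p-c)\big).$$

The loss is nonnegative and convex in $p$. Unlike [1], we do not divide it by $n$.

**Protocol.** An instance is a law of $(x,c)$, with $x$ in the unit ball of $\mathbb R^q$ and $c\in[-1,1]^n$. All results hold for every $q\ge1$. A predictor is a matrix $\Theta\in\mathbb R^{n\times q}$ whose rows have norm at most one. In round $t$:

1. The learner picks a predictor $\Theta_t$.
2. A fresh pair $(x_t,c_t)$ is drawn, and the learner sees $x_t$.
3. The learner picks an admissible set $S_t$ and observes $c_t$ on $S_t$.

Under *semi-bandit feedback* the admissible sets are the actions. Under *budget $m$* they are all sets of at most $m$ arms. The SPO+ regret is

$$\mathbb E\sum_{t=1}^T\ell(\Theta_tx_t,c_t)-T\min_\Theta\mathbb E\,\ell(\Theta x,c).$$

Let $\mathcal R_T$ be its minimax value over all randomized learners and all instances. Predicting zero gives the trivial bound $\mathcal R_T\le2kT$.

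**Two restricted classes.** We prove the lower bounds on smaller classes of instances.

- $\mathcal R_T^{\rm ind}$ is the minimax value when $\mathbb E[c\mid x]=\Theta^*x$ for some predictor $\Theta^*$ and the costs are independent given $x$. The noise law may depend on $x$.
- $\mathcal R_T^{\rm cor}$ is the minimax value when $x=e_1$ is constant and the costs may be correlated.

Both values are at most $\mathcal R_T$. Both classes satisfy Assumptions 1–4 of [1], and the first also satisfies the independence condition in Section 5 of that paper. Throughout, $C$ and the constants in asymptotic notation are absolute unless we say otherwise.

## 4 Rank Deconvolution: Gradients without Imputation

Consider the exact-cardinality family $\mathcal W=\{w\in\{0,1\}^n:\mathbf 1^\top w=k\}$. Here semi-bandit feedback is equivalent to budget $m=k$.

**Ranks.** Order the arms by a vector $y$, breaking ties by index, and let $r_i(y)$ count the arms before $i$. Then

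$$w_i^\star(y)=f_k(r_i(y)),\qquad f_k(r)=\mathbf 1\{r<k\}.$$

Let $S$ be a uniformly random set of $m$ arms, and let $J_i(y)$ count the arms of $S$ before $i$. Write $\mathrm{Hyp}(N,r,s)$ for the number of marked items in $s$ draws without replacement from $N$ items, of which $r$ are marked. Given $i\in S$, we have $J_i(y)\sim\mathrm{Hyp}(n-1,r_i(y),m-1)$.

**Estimator.** Choose a polynomial $F$ of degree below $m$ that approximates $f_k$. There are weights $\phi$, possibly negative, such that $\mathbb E\,\phi(J)=F(r)$ for every $r$ when $J\sim\mathrm{Hyp}(n-1,r,m-1)$. Set

$$\hat w_i(y)=\frac nm\,\mathbf 1\{i\in S\}\,\phi(J_i(y)).\tag{1}$$

This uses only the coordinates of $y$ in $S$, and $\mathbb E\,\hat w_i(y)=F(r_i(y))$.

**Update.** Start from $\Theta_1=0$. With probability $\gamma$, round $t$ is a *probe*. The learner then reveals a uniform $m$-set and forms

$$\hat g_t=\frac2\gamma\big(\hat w(c_t)-\hat w(2\Theta_tx_t-c_t)\big).$$

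In other rounds it acts arbitrarily and sets $\hat g_t=0$. It obtains $\Theta_{t+1}$ by projecting each row of $\Theta_t-\eta\hat g_tx_t^\top$ onto the unit ball.

A higher degree lowers the bias but raises the variance exponentially. The budget caps the degree at $m$, and the horizon caps it at order $\sqrt{m\log T}$. Appendix A.4 specifies $F$, $\gamma$ and $\eta$.

## 5 Minimax Regret and Structural Separation

Our first result covers every feasible set. All proofs are in Appendix A.

**Theorem 1 (Dichotomy).** *Under semi-bandit feedback, if $\mathbf 1\in\mathcal W$ then $\mathcal R_T\le2n\sqrt T$. Otherwise, for every $T\ge1$,*

$$\min\{\mathcal R_T^{\rm ind},\mathcal R_T^{\rm cor}\}\ge2^{-k}T/64.$$

So the $O(\sqrt T)$ training guarantee of [1, Theorem 3] has an analogue for the true loss only when some action gives full feedback. For exact cardinality we can determine the size of the gap.

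**Theorem 2 (Exact cardinality).** *Consider the exact-cardinality family with budget $m$. Suppose $n\ge4$, $1\le k\le n/2$, $1\le m\le\sqrt{k(n-k)}$ and $T\ge n^2$. Put $D=\min\{m,\sqrt{m\log T}\}$. Then each of $\mathcal R_T$, $\mathcal R_T^{\rm ind}$ and $\mathcal R_T^{\rm cor}$ is*

$$\Theta\big(T\min\{k,\sqrt{nk}/D\}\big).$$

*The upper bound uses at most $nT^{1/4}$ probes in expectation.*

**Semi-bandit rate.** Taking $m=k$ gives

$$\mathcal R_T=\Theta\left(T\min\left\{k,\sqrt{\frac{n}{\min\{k,\log T\}}}\right\}\right),$$

compared with $O(\sqrt{nkT})$ under full feedback. The average regret falls no faster than $1/\sqrt{\log T}$, and it stops falling at order $\min\{k,\sqrt{n/k}\}$.

The optimal rate is compatible with good decisions. Any bandit algorithm can control the rounds that are not probes, and the probes contribute at most $2knT^{1/4}$ to expected decision regret.

The same construction produces the expected-gradient bias that the example in [1] does not establish.

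**Corollary 1 (Bias at the true mean).** *Let $n,k,m$ be as in Theorem 2. There are two constant-context instances with costs in $\{-\frac12,0,\frac12,1\}$, a common mean $\mu$, and identical marginals on every $m$ arms. There is also a set $B$, contained in every action that is optimal for $\mu$, such that the two instances have*

$$\sum_{i\in B}\mathbb E\,g_i(\mu,c)=+\xi\quad\text{and}\quad-\xi,\qquad\text{where }\xi=\Omega\big(\min\{k,\sqrt{nk}/m\}\big).$$

Any gradient estimator has the same law on both instances, however long its history. On one of them, its bias summed over $B$ therefore has magnitude at least $\xi$. Masking retains these coordinates whenever the learner plays an optimal action.

Dhakal et al. distinguish exact cardinality from shortest paths by their feasible exchanges. The next theorem separates the two by SPO+ regret.

**Theorem 3 (Shortest paths).** *With budget $m$, we have $\mathcal R_T^{\rm cor}=\Theta(kT)$ and $\mathcal R_T^{\rm ind}=\Omega(T)$ in each of the following cases.*

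*(a) The actions are the monotone corner-to-corner paths of the grid $\{0,\dots,N\}^2$ with $N\ge3$, so $k=2N$ and $n=2N(N+1)$. Either $m\le N^{3/2}$, or $T\ge N$ and $m\le N^2/(200\log T)$.*

*(b) The actions are two disjoint paths of $k$ edges each, and $m=n-1$.*

By Theorem 2, exact-cardinality regret leaves the trivial order $kT$ at a budget of order $\max\{\sqrt{n/k},\,n/(k\log T)\}$. On the grid, the required budget is larger by a factor of order at least $k$. At polynomial horizons it is within a logarithmic factor of full feedback.

## 6 Conclusion

No imputation or exploration rule gives sublinear worst-case regret in the true SPO+ loss unless an action reveals every cost. For exact cardinality, in the range of Theorem 2, rank deconvolution attains the best possible rate.

**Limitations.**

- Decision pseudo-regret depends only on conditional means and remains $\widetilde O(\sqrt T)$ on both restricted classes [1].
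- The instances behind our regret lower bounds have zero means, skewed noise and nearly tied costs. For continuous, centrally symmetric noise, the conditional mean minimizes the SPO+ risk [2].
- The independent instances depend on $T$ and let the noise law vary irregularly with the context. We prove no lower bound for noise that is independent both across arms and of the context.
- We have not optimized the constants, and Theorem 3(a) has no matching upper bound on the budget.

**Future work.** It remains open which budget suffices on grids. It would also be useful to know how smooth the dependence of noise on context must be to restore $\sqrt T$ regret.

## A Proofs

Section A.1 reduces regret lower bounds to hiding part of the optimal action. Section A.2 collects the polynomial tools. The remaining sections prove the main results.

### A.1 From hidden optimizers to regret

All laws in this section have finite support. Call two laws on $\mathbb R^n$ a *hidden pair* if their marginals on every admissible set are within total variation distance $1/(2T)$. For laws $P_\pm$ on $[-1,1]^n$, define

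$$L_\pm(p)=\mathbb E_{P_\pm}\ell(p,c),\qquad\mathcal E_\pm=L_\pm-\min L_\pm,\qquad\Gamma=\min(\mathcal E_++\mathcal E_-).$$

All minima are over $[-1,1]^n$. On this box the loss lies in $[0,6k]$ and is Lipschitz in $p$.

**Lemma 1 (Testing).** *If $P_\pm$ is a hidden pair, then $\mathcal R_T^{\rm cor}\ge\Gamma T/4$. If each law is also a finite mixture of mean-zero product laws, then $\mathcal R_T^{\rm ind}\ge\Gamma T/4$.*

*Proof.* With $x=e_1$, the regret under $P_\pm$ is $\mathbb E\sum_t\mathcal E_\pm(\Theta_te_1)$. Run the learner on both instances with shared randomness, coupling each round's observations maximally. With probability at least $1/2$ the runs agree throughout. Since $\mathcal E_\pm\ge0$, the two regrets sum to at least $\Gamma T/2$.

For the second claim, let $x$ be uniform on the $M$ points $(1-j/M^2)e_1$ with $j\in[M]$. Assign to each point an independently drawn mixture component of $P_\pm$, and use it as the law of $c$ given $x$. Every assignment is an instance with independent costs and $\Theta^*=0$.

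Some context repeats with probability at most $T^2/M$. Averaged over assignments, the data are therefore within total variation $T^2/M$ of data whose costs are i.i.d. from $P_\pm$ and independent of the contexts. For such data, the contexts are merely extra randomness for the learner.

Compare the learner with the predictor $p_\pm^*e_1^\top$, where $p_\pm^*$ minimizes $L_\pm$. Since $\|x-e_1\|\le1/M$, the first part shows that the two averaged regrets sum to at least $\Gamma T/2-o(1)$ as $M\to\infty$. Some sign and assignment thus give regret at least $\Gamma T/4-o(1)$. □

**Lemma 2 (Opposite subgradients).** *Let $p_\pm\in[-1,1]^n$. Under each of $P_\pm$, let $a\in\operatorname{conv}\mathcal W$ be a random vector, coupled with $c$, that minimizes $(2p_\pm-c)^\top a$ to within $\varepsilon$. Suppose*

$$\mathbb E_+[w^\star(c)-a]=v=-\mathbb E_-[w^\star(c)-a].$$

*Then $\Gamma\ge2v^\top(p_--p_+)-2\varepsilon$.*

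*Proof.* For every $p$ we have $\ell(p,c)\ge(2p-c)^\top(w^\star(c)-a)$. Under $P_\pm$, this is an equality up to $\varepsilon$ at $p=p_\pm$. Hence

$$\mathcal E_\pm(p)\ge L_\pm(p)-L_\pm(p_\pm)\ge\pm2v^\top(p-p_\pm)-\varepsilon.$$

Add the two inequalities. □

**Lemma 3 (Hidden block).** *Let $Q_\pm$ be a hidden pair on $\mathbb R^n$, and let $B$ be a nonempty set of arms. Suppose that under both laws $w^\star(y)$ contains all of $B$ or none of it. Put $\pi_\pm=Q_\pm(B\subseteq w^\star(y))$, and suppose $\Delta=\pi_+-\pi_->0$. Then*

$$\mathcal R_T^{\rm cor}\ge|B|\Delta T/64.$$

*The same bound holds for $\mathcal R_T^{\rm ind}$ in either of these cases:*

*(i) $|B|=1$.*

*(ii) $\mathcal W$ is the exact-cardinality family, $|B|\le\min\{k,n-k\}$, $y$ vanishes on $B$, and its other coordinates are exchangeable, distinct and nonzero.*

*Proof.* **The instances.** Put $\bar\pi=(\pi_++\pi_-)/2$ and $\alpha=3\bar\pi/(1+3\bar\pi)$. Then

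$$(1-\alpha)\bar\pi=\alpha/3,\qquad1-\alpha\ge1/4.$$

For $i\in B$, let $\zeta_i$ equal $1/2$ with probability $2/3$ and $-1$ otherwise, so that $\mathbb E\zeta_i=0$. In case (ii) take the $\zeta_i$ independent. Otherwise take them all equal.

Fix a small $\delta>0$. In this proof, $O(\delta)$ hides constants depending on $Q_\pm$ and $n$. To sample $c\sim P_\pm$, draw $y\sim Q_\pm$ and set $c=\delta y$. Then, independently with probability $\alpha$, overwrite $c_i$ by $\zeta_i$ for all $i\in B$. Call such a draw *overwritten*.

If the draw is not overwritten, $w^\star(c)=w^\star(y)$. If it is, then for small $\delta$ we have $w_i^\star(c)=\mathbf 1\{\zeta_i=-1\}$ on $B$. This pattern is feasible: in case (ii) every pattern on $B$ is, and otherwise $\Delta>0$ shows that the full and empty patterns are.

**Separation.** Let $p_+=0$ and $p_-=\frac14\mathbf 1_B$. Consider any $a\in\operatorname{conv}\mathcal W$ with

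$$a_i=\mathbf 1\{\text{the draw is overwritten and }\zeta_i=1/2\}\qquad(i\in B).\tag{2}$$

Up to $O(\delta)$, the vectors $2p_\pm-c$ vanish outside $B$. On $B$, again up to $O(\delta)$, they are nonpositive where $a_i=1$ and nonnegative where $a_i=0$. So $a$ is $O(\delta)$-optimal for both.

Let $\bar P=(P_++P_-)/2$. For $i\in B$,

$$\mathbb E_{\bar P}w_i^\star=(1-\alpha)\bar\pi+\alpha/3=2\alpha/3=\mathbb E_{\bar P}a_i.$$

We now complete $a$ so that $\mathbb E_{\bar P}a=\mathbb E_{\bar P}w^\star$ on all coordinates.

- Suppose the $\zeta_i$ are all equal. Then $w^\star$ and (2) are both full on $B$ with probability $2\alpha/3$ and empty otherwise. Let $a$ be the conditional mean of $w^\star$ under $\bar P$, given the pattern that (2) prescribes.
- In case (ii), let $a$ be constant outside $B$, with $\mathbf 1^\top a=k$. This vector lies in $\operatorname{conv}\mathcal W$. By exchangeability, $\mathbb E_{\bar P}w^\star$ is also constant outside $B$. The two means agree on $B$ and both sum to $k$, so they are equal.

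Lemma 2 now applies, with $v_i=(1-\alpha)\pi_+-\alpha/3=(1-\alpha)\Delta/2\ge\Delta/8$ on $B$. It gives

$$\Gamma\ge|B|\Delta/16-O(\delta).$$

**Centering.** Independently replace each coordinate that still holds $\delta y_i$ by $-\operatorname{sign}(y_i)$, with probability $\delta|y_i|/(1+\delta|y_i|)$. Given $y$, that coordinate now has mean zero. This changes $P_\pm$ by $O(\delta)$ in total variation, so it changes $\Gamma$ by $O(\delta)$.

The costs on a set $S$ are generated from $y_S$ by the same random rule under both laws, so the pair is hidden. In cases (i) and (ii), the costs are independent with mean zero, given $y$ and whether the draw is overwritten. Apply Lemma 1 and let $\delta\to0$. □

### A.2 Polynomial tools

For $s\le N$, define $(H\phi)(r)=\mathbb E\,\phi(J)$, where $J\sim\mathrm{Hyp}(N,r,s)$. In the next lemma, norms are $L^2$ norms for the uniform probability measures on $\{0,\dots,s\}$ and $\{0,\dots,N\}$.

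**Lemma 4 (Subsampling).**

*(a) Every polynomial $F$ of degree $d\le(s+1)/2$ equals $H\phi$ for some $\phi$ with $\|\phi\|^2\le e^{3d^2/(s+1)}\|F\|^2$.*

*(b) Let $\nu_\pm$ be laws on $\{0,\dots,N\}$ with equal moments up to order $d$. Mark a uniformly random subset of $[N]$ of size $X\sim\nu_\pm$. If $s\le d$, the marks on any $s$ fixed items have the same law in both cases. If $2\le s+1\le\frac34(N+1)$, their laws are within total variation $\sqrt{N+1}\,e^{-d^2/(16s)}$.*

*Proof.* Let $X$ be uniform on $\{0,\dots,N\}$, and let $J\sim\mathrm{Hyp}(N,X,s)$. The identity $\sum_r\binom rj\binom{N-r}{s-j}=\binom{N+1}{s+1}$ shows that $J$ is uniform. Hence the adjoint $H^*$ is conditional expectation given $J$. For $i\le s$,

$$\mathbb E\left[\tbinom Ji\,\middle|\,X\right]=\frac{\binom si}{\binom Ni}\tbinom Xi,\qquad\mathbb E\left[\tbinom{X+i}i\,\middle|\,J\right]=\frac{\binom{N+i+1}i}{\binom{s+i+1}i}\tbinom{J+i}i.$$

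The first formula counts marked $i$-sets. The second follows from the identity above and $\binom{r+i}i\binom rj=\binom{j+i}i\binom{r+i}{j+i}$.

Thus $H$ and $H^*$ both preserve degrees up to $s$. It follows that $H$ maps the $i$th orthonormal polynomial on $\{0,\dots,s\}$ to $\sigma_i$ times the $i$th one on $\{0,\dots,N\}$. Comparing leading coefficients in $H^*H$ gives

$$\sigma_i^2=\prod_{l=1}^i\frac{(s+1-l)(N+1+l)}{(s+1+l)(N+1-l)}=\exp\left(-2\sum_{l=1}^i\left[\operatorname{artanh}\frac l{s+1}-\operatorname{artanh}\frac l{N+1}\right]\right).$$

For (a), use $2\operatorname{artanh}u\le3u$ on $[0,\frac12]$. This gives $\sigma_i^{-2}\le e^{3d^2/(s+1)}$ for $i\le d$.

For (b), the marks are exchangeable, so it suffices to compare the laws of their count $J$. Take any $\phi$ with $|\phi|\le1$, and let $\phi'$ be its component orthogonal to polynomials of degree at most $d$. Since the moments agree,

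$$|\mathbb E_+\phi(J)-\mathbb E_-\phi(J)|\le2\max_r|H\phi'(r)|\le2\sqrt{N+1}\max_{d<i\le s}|\sigma_i|.$$

If $s\le d$, then $\phi'=0$. Otherwise, $\operatorname{artanh}$ has derivative at least one, so

$$\sigma_i^2\le\exp\left(-i(i+1)\left[\tfrac1{s+1}-\tfrac1{N+1}\right]\right)\le e^{-i^2/(8s)}.\qquad\square$$

**Lemma 5 (Matching moments across a threshold).** *There is an absolute constant $\Delta_0>0$ with the following property. Let $n\ge4$, $1\le k\le n/2$ and $d\le\omega:=\sqrt{k(n-k)}$. Then there are laws $\nu_\pm$ on $\{0,\dots,n-1\}$ with equal moments up to order $d$ and*

$$\nu_+(X<k)-\nu_-(X<k)\ge\Delta_0.$$

*Proof.* Let $F$ be a best uniform approximation to $f_k$ on $\{0,\dots,n-1\}$ of degree at most $d$, and let $\varepsilon$ be its error. By linear programming duality, the largest achievable difference is $2\varepsilon$. We bound $\varepsilon$ from below.

Work on $I=\{0,\dots,n-2\}$ with the Euclidean norm. Let $z=k-1$, and let $\delta_z$ be its indicator. The polynomial $F(r)-F(r+1)$ has degree at most $d-1\le n-3$ and is uniformly within $2\varepsilon$ of $\delta_z$. Since $\delta_z$ is nonzero and has $n-2$ zeros, $\varepsilon>0$. We may therefore assume that $n$ exceeds any fixed constant.

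Let $\mathcal L$ be the Laplacian of the path $I$ in which edge $\{r-1,r\}$ has weight $r(n-1-r)$. It is symmetric and maps $r^i$ to $i(i+1)r^i$ plus lower-order terms. Its eigenvectors are thus the orthogonal polynomials on $I$, with eigenvalues $i(i+1)$.

Edges to the left of $z$ have weight at most $\omega^2$. The $i$th edge to the right has weight $(k+i-1)(n-k-i)$, which lies between $(1-2i/n)\omega^2$ and $i\omega^2$.

**Step 1: $\delta_z$ is far from low degrees.** Put $\lambda=9\omega^2/4$. The Catalan numbers satisfy $\mathrm{Cat}_j^{1/j}\to4$, so we can fix $j$ with $\mathrm{Cat}_j\ge4(9/4)^j$. Assume $n\ge4j$ and $(1-2j/n)^j\ge1/2$. Let $\Lambda$ be a random eigenvalue of $\mathcal L$, drawn with probabilities equal to the squared coefficients of $\delta_z$ in the orthonormal eigenbasis. Then $\mathbb E\Lambda^j=(\mathcal L^j)_{zz}$.

Flipping the sign of every second coordinate makes all entries of $\mathcal L$ nonnegative and increasing in the weights. For a lower bound, keep only the first $j$ edges to the right of $z$ and reduce their weights to $(1-2j/n)\omega^2$. With unit weights, the resulting matrix is $EE^\top$, where $E$ is the unsigned incidence matrix of a path ending at $z$. The $(z,z)$ entry of its $j$th power counts Dyck paths of length $2j$. Hence

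$$\mathbb E\Lambda^j\ge\tfrac12\mathrm{Cat}_j\,\omega^{2j}\ge2\lambda^j.$$

The vector $\mathcal L^j\delta_z$ involves only the first $j$ edges on each side, and the Laplacian of those edges has norm at most $4j\omega^2$. So $\mathbb E\Lambda^{2j}\le(4j\lambda)^{2j}$. The Paley–Zygmund inequality gives $\Pr(\Lambda>\lambda)\ge(4j)^{-2j}$. Every polynomial of degree at most $3\omega/2-1$ is therefore at distance at least $(4j)^{-j}$ from $\delta_z$.

**Step 2: localization.** Let $h_i$ be the $i$th harmonic number, with $h_0=0$, and fix $R$ with $h_R\ge32$. Put $\tau(r)=\max\{0,1-h_{|r-z|}/h_R\}$. Then

$$\tau^\top\mathcal L\tau\le2\sum_{i=1}^R\frac{i\omega^2}{(ih_R)^2}\le\frac{\omega^2}{16}.$$

Let $K$ be the projection of $\tau$ onto degrees at most $\lfloor\omega/2\rfloor$. All remaining eigenvalues are at least $\omega^2/4$, so $\|\tau-K\|\le1/2$. Thus $K(z)\ge1/2$, while $\|K\|\le\|\tau\|\le\sqrt{2R}$.

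The polynomial $(F(r)-F(r+1))K(r)/K(z)$ has degree at most $3\omega/2-1$ and lies within distance $4\varepsilon\sqrt{2R}$ of $\delta_z$. Step 1 gives $\varepsilon\ge(4j)^{-j}/(4\sqrt{2R})$. □

**Lemma 6 (Approximating the threshold).** *For $1\le k<n$ and every integer $M\ge1$, there is a polynomial $F$ of degree at most $2(M-1)$, with values in $[0,1]$ on $[0,n-1]$, such that*

$$\beta:=\sum_{r=0}^{n-1}|F(r)-f_k(r)|\le C\left(1+\frac{\sqrt{nk}}M+\frac n{M^2}\right).$$

*Proof.* The Jackson kernel is the probability density on $[-\pi,\pi]$ proportional to $(\sin(Mu/2)/\sin(u/2))^4$. It is an even trigonometric polynomial of degree $2(M-1)$. Before normalization it is at most $(\pi/u)^4$ and has integral $\Omega(M^3)$. Its mass outside $(-t,t)$ is therefore at most $C(1+Mt)^{-3}$.

Write $r=(n-1)\sin^2(\vartheta_r/2)$ with $\vartheta_r\in[0,\pi]$. Convolve the kernel with the indicator of $(-\vartheta_k,\vartheta_k)$ on the circle. The result is even, so it is a polynomial $F$ in $r$ with the required degree and range. Since $|\vartheta_r-\vartheta_k|\ge|\sqrt r-\sqrt k|/\sqrt n$,

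$$|F(r)-f_k(r)|\le C\big(1+M|\sqrt r-\sqrt k|/\sqrt n\big)^{-3}.$$

The right side is unimodal in $r$, so its sum is at most its maximum plus its integral over $[0,\infty)$. Substituting $r=u^2$ bounds the integral by $C(\sqrt{nk}/M+n/M^2)$. □

### A.3 Arbitrary feasible sets

*Proof of Theorem 1.* If $\mathbf 1\in\mathcal W$, play it in every round and run projected gradient descent [3]. Gradients have Frobenius norm at most $2\sqrt n$ and predictors at most $\sqrt n$. The regret is at most $2n\sqrt T$.

Otherwise, let $U$ be a minimal set of arms that no action contains. Then $2\le|U|\le k+1$. For $A\subseteq U$, minimality gives

$$\sum_{i\in A}w_i^\star(-\mathbf 1_A)=|A|-\mathbf 1\{A=U\}.$$

Multiply by $(-1)^{|U\setminus A|}$ and sum over $A$. The terms $|A|$ cancel because $|U|\ge2$, which leaves $-1$. So for some $i\in U$, the integer

$$Z=\sum_{A:\ i\in A\subseteq U}(-1)^{|U\setminus A|}\,w_i^\star(-\mathbf 1_A)$$

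is nonzero.

Set $y(A)=-\mathbf 1_A+n\mathbf 1\{i\notin A\}e_i$. Any action containing $U\setminus\{i\}$ avoids $i$, so $w_i^\star(y(A))=0$ whenever $i\notin A$. Let $Q_\pm$ be the laws of $y(A)$ when $A$ is uniform among the subsets of $U$ of each parity. The probabilities that $w^\star$ selects $i$ differ by $|Z|\,2^{1-|U|}\ge2^{-k}$.

Every action misses an element of $U$, and the membership bits of the other elements are independent and uniform under both parities. The pair is therefore hidden. Apply Lemma 3(i) with $B=\{i\}$, naming the laws so that $\Delta>0$. □

### A.4 Exact cardinality

*Proof of Theorem 2, upper bound.* If $\sqrt{nk}/D>k$, predict zero. Otherwise, run the learner of Section 4 with $\gamma=nT^{-3/4}\le1$ and with $F$ from Lemma 6 for $M=\lceil D/8\rceil$.

Since $1\le\sqrt{nk}/D\le k$, we have $n/D^2\le\sqrt{nk}/D$. Hence

$$\beta\le C\sqrt{nk}/D\le Ck.$$

The degree of $F$ is at most $D/4$, and $D^2\le m\log T$. Apply Lemma 4(a) with $N=n-1$ and $s=m-1$. The ranks within $S$ are exactly $0,\dots,m-1$, so for every $y$,

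$$\|\hat w(y)\|_2^2=\frac{n^2}{m^2}\sum_{j<m}\phi(j)^2\le\frac nmT^{3/16}\sum_{r<n}F(r)^2\le\frac nmT^{3/16}(k+\beta).$$

Condition on the past and on $(x_t,c_t)$. The ranks $r_i(y)$ are a permutation of $0,\dots,n-1$, so (1) gives

$$\|\mathbb E\hat g_t-g(\Theta_tx_t,c_t)\|_1\le4\beta,\qquad\mathbb E\|\hat g_t\|_2^2\le G^2:=\frac{16n(k+\beta)T^{3/16}}{\gamma m}.$$

Fix a comparator $\Theta$ and take $\eta=\sqrt{n/T}/G$. Telescoping $\|\Theta_t-\Theta\|_F^2$ yields

$$\mathbb E\sum_t\hat g_t^\top(\Theta_t-\Theta)x_t\le\frac n{2\eta}+\frac{\eta G^2T}2=G\sqrt{nT}.$$

The loss is convex and $\|(\Theta_t-\Theta)x_t\|_\infty\le2$. The regret is therefore at most

$$8\beta T+G\sqrt{nT}\le C\frac{\sqrt{nk}}DT+C\sqrt{\frac{nk}m}\,T^{31/32}.$$

Since $T^{31/32}\le CT/\sqrt{\log T}$, the second term is also $O(T\sqrt{nk}/D)$. The expected number of probes is $\gamma T=nT^{1/4}$. □

**A hidden block of arms.** The lower bound and Corollary 1 share one construction. Put $\omega=\sqrt{k(n-k)}$. Given an integer $1\le d\le m$, let

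$$b=\max\big\{1,\min\{k,\lfloor\omega/(4d)\rfloor\}\big\}\ \ge\ \tfrac18\min\{k,\omega/d\}.\tag{3}$$

Set $k'=\lfloor k/b\rfloor$ and $k''=\lfloor(n-k)/b\rfloor$, so that $k'\le k''$. Lemma 5 applies to $(k'+k'',k',d)$ in place of $(n,k,d)$. For $b=1$ this is our hypothesis. For $b>1$ we have $\sqrt{k'k''}\ge\omega/(2b)\ge2d$, which also gives $k'+k''\ge4$.

Draw $Z$ from the laws that Lemma 5 provides, and put $X=k+b(Z-k')$. Then:

- $0\le X\le n-b$, and the two laws of $X$ have equal moments up to order $d$.
- Either $X\le k-b$ or $X\ge k$.
- The probabilities $\pi_\pm$ of the event $X\le k-b$ satisfy $\pi_+-\pi_-\ge\Delta_0$.

Fix a set $B$ of $b$ arms, with complement $A$. Mark a uniformly random subset of $A$ of size $X$. Suppose marked arms cost less than those in $B$ and unmarked arms cost more. Then the optimal action contains $B$ when $X\le k-b$ and avoids it otherwise.

*Proof of Theorem 2, lower bound.* Take $d=\min\{m,\lceil7\sqrt{m\log T}\rceil\}$, so that $d\le8D$. Let $y$ vanish on $B$. On $A$, let the magnitudes $|y_i|$ be an independent uniform permutation of $1,\dots,n-b$, with negative signs exactly on the marked arms.

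We check that the two laws of $y$ form a hidden pair, using Lemma 4(b) with $N=n-b$ and $s=m$. If $d=m$, their marginals on admissible sets coincide. Otherwise, note that $m\le n/2$ and that either $b=1$ or $b\le n/8$. In both cases $m+1\le\frac34(N+1)$. The total variation is then at most $\sqrt n\,T^{-3}\le1/(2T)$.

Lemma 3(ii) bounds both restricted minimax values below by $b\Delta_0T/64$. By (3) and $\omega\ge\sqrt{nk/2}$, this is $\Omega(T\min\{k,\sqrt{nk}/D\})$. □

*Proof of Corollary 1.* Take $d=m$. Let $Q_\pm$ assign cost $0$ to marked arms, $\frac12$ to $B$, and $1$ to the remaining arms. By Lemma 4(b), these laws agree on every $m$ arms.

Write $c'=\mathbf 1_A-c$. Let $P_\pm$ be the equal mixture of $Q_\pm$ and the law of $c'$ for $c\sim Q_\mp$. These laws also agree on every $m$ arms. Both have mean $\mu=\frac12\mathbf 1_A$, so every action optimal for $\mu$ contains $B$.

We have $g(\mu,c)=2(w^\star(c)-w^\star(c'))=-g(\mu,c')$. For $c\sim Q_\pm$, the action $w^\star(c')$ always contains $B$. Therefore

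$$\sum_{i\in B}\mathbb E_{P_\pm}g_i(\mu,c)=b(\pi_\pm-1)+b(1-\pi_\mp)=\pm b(\pi_+-\pi_-).$$

The claim follows from (3). □

### A.5 Shortest paths

The total cost of a path can be concealed from a learner that misses even one of its edges.

**Lemma 7 (Hiding a sum).** *For $N\ge2$ and $\varepsilon>0$, there are finitely supported laws $\rho_\pm$ on $\mathbb Z^N$ with equal marginals on every proper subset of coordinates and with*

$$\rho_\pm\Big(\sum_jy_j=\pm1\Big)\ge1-\varepsilon.$$

*Proof.* Let $V_1,\dots,V_N$ be independent and uniform on $[M]$. Put $V_{N+1}=V_1$ and $Y_j=V_j-V_{j+1}$. Let $\tilde\rho_\pm$ be the law of $Y\pm e_1$, whose coordinates sum to $\pm1$, and put $\psi=\tilde\rho_+-\tilde\rho_-$.

Let $\Pi_j$ push a signed measure forward by setting coordinate $j$ to zero. These operators commute, are idempotent, and do not increase the $\ell_1$ norm. Subtracting $2$ from $V_2,\dots,V_j$ turns $Y-e_1$ into $Y+e_1-2e_j$, and it changes the law of $V$ by at most $2N/M$ in total variation. Hence $\|\Pi_j\psi\|_1\le4N/M$.

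Put $\psi'=\prod_j(\mathrm{Id}-\Pi_j)\psi$, so that $\Pi_j\psi'=0$ for all $j$. The correction $\chi=\psi'-\psi$ has total mass zero and satisfies $\|\chi\|_1\le2^{N+2}N/M$. With $\chi^+$ and $\chi^-$ its positive and negative parts, define

$$\rho_\pm=\frac{\tilde\rho_\pm+\chi^\pm}{1+\|\chi\|_1/2}.$$

These are probability laws whose difference is proportional to $\psi'$, so their proper marginals agree. For large $M$ they are within $\varepsilon$ of $\tilde\rho_\pm$. □

*Proof of Theorem 3.* The upper bound is the trivial $2kT$. In each case we construct a hidden pair and a block $B$ with $|B|\ge k/2$ and $\Delta=\Omega(1)$. Lemma 3 then gives $\mathcal R_T^{\rm cor}=\Omega(kT)$. Applied to a single edge of $B$, it gives $\mathcal R_T^{\rm ind}=\Omega(T)$.

(a) Apply Lemma 5 with $(N+1,1)$ in place of $(n,k)$ and with $d=\lfloor\sqrt N\rfloor$. This gives laws $\nu_\pm$ on $\{0,\dots,N\}$ with $\nu_+(0)-\nu_-(0)\ge\Delta_0$. Mark a uniformly random set of $X\sim\nu_\pm$ rows among rows $1,\dots,N$. Assign costs as follows.

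- Independently across rows $1,\dots,N$, draw the $N$ horizontal costs from $\rho_-$ if the row is marked and from $\rho_+$ otherwise. Use $\varepsilon=\Delta_0/(4N)$ in Lemma 7.
- Give cost zero to the horizontal edges of row $0$ and to the vertical edges of the two outer columns.
- Give all other vertical edges a constant cost large enough that no optimal path uses them.

An optimal path then crosses the grid along a single row. Let $B$ be the set of horizontal edges of row $0$. Except with probability $N\varepsilon$, row $0$ is optimal exactly when $X=0$. So $\Delta\ge\Delta_0/2$.

A set of at most $m$ edges contains at most $s=\lfloor m/N\rfloor$ complete rows. By Lemma 7, the costs revealed on incomplete rows are independent of the marks and of the complete rows. It therefore suffices to compare the marks of $s$ rows, using Lemma 4(b).

If $s\le d$, which holds when $m\le N^{3/2}$, the two laws coincide. In the remaining case, $1\le s\le N/(200\log T)$ and $T\ge N$. Since $d^2\ge N/4$, the total variation is at most $\sqrt{N+1}\,T^{-3}\le1/(2T)$. The pair is hidden in both cases.

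(b) Apply Lemma 7 on $2k$ coordinates with $\varepsilon=1/4$. Give the first path the costs $y_1,\dots,y_k$ and the second the costs $-y_{k+1},\dots,-y_{2k}$. The first path is uniquely optimal when $\sum_jy_j=-1$, and the second is when $\sum_jy_j=1$.

Let $Q_\pm$ be the law of the costs for $y\sim\rho_\mp$, and let $B$ be the first path. The two laws agree on every $n-1$ edges, and $\Delta\ge1/2$. □
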